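# Long-run limits of dual predictors in online primal-dual image stabilisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive online primal-dual methods reconstruct a moving image with one optimisation step per frame. Their theory bounds a modified regret, and leaves open which image they produce. We study this question for a still scene filmed by a randomly shaking camera, in the limit of small primal step length. A continuous pseudo-affine dual predictor gives the total variation reconstruction of every scene exactly when it preserves total variation. The discontinuous rotation predictor preserves it, and is nevertheless biased. If the dual variable is left in place, the method settles on almost every scene exactly when the characteristic function of the shake has non-negative real part. It then solves a different problem, determined by the law of the shake. For generic symmetric shakes that violate the condition, noise of any strength turns a blank scene into a pattern with amplitude proportional to the regularisation parameter.

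## 1 Introduction

A hand-held camera in poor light delivers a stream of noisy, displaced frames $z_k$. Image stabilisation merges them into a clean picture as they arrive. In [5, 15] this is modelled by the objectives

$$
J_k(x):=\tfrac12\|x-z_k\|^2+R(x),\qquad R(x):=\alpha\|Dx\|_{2,1},
$$

and solved by *predictive online primal-dual proximal splitting*. The method takes one Chambolle–Pock step [4] per frame, and uses predictors to carry both variables to the next frame. The primal predictor is dictated by the motion. The dual predictor is a design choice.

Valkonen [15] required a particular proximal dual predictor. Dizon, Jauhiainen and Valkonen [5] lifted this requirement, introduced *total variation preserving* predictors among others, and compared them numerically. The analysis has since been extended to nonconvex problems [6] and to inexact PDE solvers [11]. These regret bounds concern a temporally convolved objective and contain accumulated prediction errors, so they do not identify the image produced. The regularisation theory of [10] does prove convergence, as the noise and $\alpha$ vanish, but assumes that the algorithmic error is small compared with $\alpha$.

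We ask the following. *A still scene $z$ is filmed by a shaking camera whose motion is known exactly. What does the method converge to?* One expects the total variation reconstruction

$$
x_z:=\operatorname*{arg\,min}_x\ \tfrac12\|x-z\|^2+R(x),
$$

with the dual predictor affecting only the speed. In fact, the dual predictor determines which problem is solved, and whether there is a limit at all. Writing $\mu$ for the law of the displacement between frames, we prove the following for small primal step lengths.

(a) A continuous pseudo-affine predictor leads to $x_z$ for every $z$ if and only if it preserves total variation (Theorem 3.3). Continuity matters: the Rotation predictor of [5] is biased (Theorem 3.5).

(b) Without dual prediction, the method settles on almost every scene if and only if $\operatorname{Re}\hat\mu\ge0$ (Theorem 4.3). By Bochner's theorem, this says that the symmetrised law of the shake is positive definite. The limit solves $z\in x+\mu*\partial R(x)$. For symmetric $\mu$ we give a variational characterisation and a rate (Theorem 4.5).

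(c) If $\mu$ is symmetric and $\hat\mu$ takes a negative value but never vanishes, then the reconstruction of a blank scene is asymptotically a non-zero pattern. This holds for every initialisation and every positive noise level (Theorem 4.6).

The averaged iteration in (b) has a mismatched adjoint. The convergence results for mismatched primal-dual methods in [12, 13] need strong convexity in both variables to dominate the mismatch. Here the dual function is an indicator, the mismatch need not be small, and the condition is also necessary.

Several tools are borrowed. Section 4.1 is a form of the duality between subgradient and conditional gradient methods [2]. Lemma 4.2 uses the gap function of best response dynamics [8] and the differential inclusion method [3], which Hough [9] combined for monotone variational inequalities. Theorem 4.6 is in the spirit of Chetaev's instability method and Pemantle's non-convergence theorem [14], although our unstable point is a singularity of $R$ and has no linearisation.

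Section 2 sets up the model. Section 3 proves (a), Section 4 proves (b) and (c), and Section 5 gives examples.

### Notation

Images live on a periodic grid $\Omega$. We set $X:=\mathbb R^\Omega$ and $Y:=(\mathbb R^2)^\Omega$. Inner products on these spaces, and the norm $\|\cdot\|_{2,1}$, are *averages* over the pixels. This changes neither $x_z$ nor the algorithm, and gives $\|y\|_{2,1}\le\|y\|$.

We write $S_dx(\xi):=x(\xi+d)$. The operator $D=(D_1,D_2)$ takes forward differences, so $\|D\|^2\le8$. A pixel $\xi$ is *flat* for $x$ if $Dx(\xi)=0$. We put $n_x(\xi):=Dx(\xi)/|Dx(\xi)|$, with a fixed unit vector at flat pixels. The open set of images without flat pixels is $X_\circ$.

For a kernel $\nu$, we write $(\nu*x)(\xi):=\sum_\zeta\nu(\zeta)x(\xi-\zeta)$ and $\hat\nu(\omega):=\sum_\zeta\nu(\zeta)e^{-i\omega\cdot\zeta}$, where $\omega$ runs over the frequencies of the grid. Constants $K$ may change between lines, but never depend on the step length or the frame number.

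## 2 The online primal-dual method under camera shake

We first write the method in coordinates attached to the scene. We then show that each dual step nearly attains the total variation, whatever the predictor.

### 2.1 Assumptions and definitions

The following is in force throughout.

**Assumption 2.1.**

1. The grid is $\Omega=\mathbb Z_{m_1}\times\mathbb Z_{m_2}$ with even $m_1,m_2\ge4$, and $\alpha>0$.
2. The displacements $d_1,d_2,\ldots\in\Omega$ are independent with law $\mu$. With $o_k:=d_1+\dots+d_k$, the frames are $z_k=S_{o_k}(z+w^k)$.
3. The values $w^k(\xi)$ are independent $N(0,s^2)$ variables, $s>0$, independent of the displacements.
4. The primal predictor is the exact shift $S_{d_{k+1}}$.
5. The step lengths satisfy $0<\tau\le1/2$ and $\tau\sigma=\theta$ for a fixed $\theta\in(0,1/8]$.

The stabilisation experiment of [5] likewise uses a small $\tau=0.01$ and the maximal $\sigma$.

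Let $Y_\alpha:=\{y\in Y:|y(\xi)|\le\alpha\text{ for all }\xi\}$ and $h:=\tau/(1+\tau)$. We apply $S_{-o_k}$ to all variables of frame $k$. Shifts commute with $D$ and with the projection onto $Y_\alpha$, so [5, Algorithm 1] takes the following form.

> **Algorithm 1.** Given a Borel *dual predictor* $P:X\times Y_\alpha\times\Omega\to Y_\alpha$ and $(x^0,y^0)\in X\times Y_\alpha$, iterate
> $$
> \begin{aligned}
> \breve y^{k+1}&:=P(x^k,y^k,d_{k+1}),\\
> x^{k+1}&:=x^k+h\,(z+w^{k+1}-x^k-D^*\breve y^{k+1}),\\
> y^{k+1}&:=\operatorname{proj}_{Y_\alpha}\bigl(\breve y^{k+1}+\sigma D(2x^{k+1}-x^k)\bigr).
> \end{aligned}
> $$

**Example 2.2.** In these coordinates, predictors from [5, Sections 3.2–4.1] read as follows. We use the name Transport for their pointwise $L^2$ predictor.

| Predictor | $P(x,y,d)(\xi)$ |
|---|---|
| Transport | $y(\xi)$ |
| Strict Greedy | $\langle y(\xi),n_x(\xi)\rangle\,n_x(\xi)$ |
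| Rotation, for $x\in X_\circ$ | $y(\xi-d)$, rotated by the angle from $n_x(\xi-d)$ to $n_x(\xi)$ |
| Dual Scaling | $\lambda(x,d,\xi)\,y(\xi-d)$, with $\lambda\in[0,1]$ continuous in $x$ |
| Primal Only | $y(\xi-d)$ |
| Zero Dual | $0$ |

Each $Dw^k(\xi)$ is a non-degenerate Gaussian vector. Hence $x^k\in X_\circ$ almost surely for $k\ge1$, and the values of Rotation outside $X_\circ$ play no role.

We write $\mathbb E_k$ for expectation conditional on the first $k$ displacements and noises. Under $\bar{\mathbb P}$ and $\bar{\mathbb E}$, the index $k$ is also random, uniform on $\{1,\dots,N\}$ and independent of everything else. Limits of these averages are taken as $\tau\to0$ and $N\tau\to\infty$.

**Definition 2.3.** The predictor $P$

- *stabilises* $z$ to $\hat x$ if $\mathbb E\|x^k-\hat x\|^2\to0$ as $\tau\to0$ and $k\tau\to\infty$, uniformly over bounded sets of initial iterates;
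- is *consistent* if it stabilises every $z$ to $x_z$;
- is *biased* on $z$ if $\liminf\bar{\mathbb E}\|x^k-x_z\|^2>0$ for every initial iterate.

**Remark 2.4 (Regret).** In scene coordinates, strong convexity and $\mathbb E\langle x^k,w^k\rangle=hs^2$ give

$$
\bar{\mathbb E}[J_k(x^k)-J_k(x_z)]\ge\tfrac12\bar{\mathbb E}\|x^k-x_z\|^2-hs^2 .
$$

A biased predictor therefore has linear dynamic regret in the original objectives, with a slope that does not vanish with $\tau$.

### 2.2 A general gap estimate

Let $C:=D^*Y_\alpha$. This set is compact and convex, and its elements have mean zero and satisfy $\|p\|^2\le8\alpha^2$. Since $R(x)=\max_{p\in C}\langle p,x\rangle$, the *gap*

$$
\Delta(x,p):=R(x)-\langle p,x\rangle\qquad(p\in C)
$$

is non-negative, and vanishes exactly when $p\in\partial R(x)$. It is affine in $p$ and $6\alpha$-Lipschitz in $x$. For $y\in Y_\alpha$, the pointwise bound $|y-\alpha n_x|^2\le2\alpha(\alpha-\langle y,n_x\rangle)$ gives

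$$
\frac1{|\Omega|}\sum_\xi|Dx(\xi)|\,|y(\xi)-\alpha n_x(\xi)|^2\le2\alpha\,\Delta(x,D^*y).\tag{2.1}
$$

We abbreviate $p^k:=D^*y^k$ and $\breve p^k:=D^*\breve y^k$.

**Lemma 2.5.** *For every predictor and all $k\ge0$,*

$$
(\mathbb E\|x^k-z\|^2)^{1/2}\le\|x^0-z\|+s+3\alpha
\qquad\text{and}\qquad
\mathbb E_k\Delta(x^{k+1},p^{k+1})\le L\tau,
$$

*where $L:=\alpha(5\alpha/\theta+12\|z\|+12s)$.*

*Proof.* The first bound holds because $x^k-z$ is a convex combination of $x^0-z$ and the vectors $w^j-\breve p^j$.

The primal step gives $2x^{k+1}-x^k=(1-\tau)x^{k+1}+\tau(z+w^{k+1}-\breve p^{k+1})$. Hence $y^{k+1}$ is the projection of

$$
\sigma(1-\tau)Dx^{k+1}+b,\qquad b:=(\mathrm{Id}-\theta DD^*)\breve y^{k+1}+\theta D(z+w^{k+1}),
$$

and $\|b\|\le\alpha+3\theta\|z+w^{k+1}\|$. At each pixel, the function $v\mapsto\alpha|v|-\langle y^{k+1}(\xi),v\rangle$ is positively homogeneous and $2\alpha$-Lipschitz. At the vector $v$ being projected, it equals $|v|(\alpha-|v|)_+\le\alpha^2/4$. Averaging over the pixels yields

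$$
\sigma(1-\tau)\Delta(x^{k+1},p^{k+1})\le\alpha^2/4+2\alpha\|b\|.
$$

It remains to use $\sigma(1-\tau)\ge\theta/(2\tau)$ and take expectations. ∎

## 3 Total variation preserving predictors

In scene coordinates, the strict total variation preservation of [5, Section 3.2] reads

$$
\Delta(x,D^*y)=0\ \Longrightarrow\ \Delta(x,D^*P(x,y,d))=0\qquad(y\in Y_\alpha,\ d\in\operatorname{supp}\mu).\tag{3.1}
$$

Following [5], we call $P$ *pseudo-affine* if it is affine in $y$ for fixed $x$ and $d$. In Section 3.1 we show that (3.1) characterises consistency for continuous predictors of this type. In Section 3.2 we show that it is insufficient without continuity.

### 3.1 Consistency

**Theorem 3.1.** *A continuous predictor satisfying (3.1) is consistent. So is any predictor with $\langle Dx,P(x,y,d)\rangle\ge\langle Dx,y\rangle$ for all arguments, in particular Transport and Strict Greedy. In the latter case,*

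$$
\mathbb E\|x^{k+1}-x_z\|^2\le(1-h)^k\,\mathbb E\|x^1-x_z\|^2+\tau(2L+s^2+32\alpha^2).
$$

*Proof.* Let $p_z:=z-x_z\in\partial R(x_z)$. Then

$$
x^{k+1}-x_z=(1-h)(x^k-x_z)+h(w^{k+1}+p_z-\breve p^{k+1}),
$$

and $\langle x^k-x_z,p_z-\breve p^{k+1}\rangle\le\Delta(x^k,\breve p^{k+1})$. Squaring gives

$$
\mathbb E\|x^{k+1}-x_z\|^2\le(1-h)\mathbb E\|x^k-x_z\|^2+2h\,\mathbb E\Delta(x^k,\breve p^{k+1})+h^2(s^2+32\alpha^2).\tag{3.2}
$$

Under the inner product condition, $\Delta(x^k,\breve p^{k+1})\le\Delta(x^k,p^k)$. The stated bound then follows from Lemma 2.5.

Now let $P$ be continuous and satisfy (3.1), and fix $\eta,M>0$. By compactness there is $\kappa>0$ such that $\|x\|\le M$ and $\Delta(x,D^*y)\le\kappa$ imply $\Delta(x,D^*P(x,y,d))\le\eta$ for all $d\in\operatorname{supp}\mu$. Since $\Delta(x,p)\le6\alpha\|x\|$, Lemma 2.5 and the inequalities of Markov and Cauchy–Schwarz give

$$
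\mathbb E\Delta(x^k,\breve p^{k+1})\le\eta+K\,(\tau/\kappa+M^{-2})^{1/2}\qquad(k\ge1).
$$

The left side thus tends to zero with $\tau$, uniformly in $k$ and in bounded initial iterates. Iterating (3.2) proves consistency. ∎

Both converse results of this section rest on the next lemma.

**Lemma 3.2.** *Suppose $\bar{\mathbb E}\|x^k-x_z\|^2\to0$ along a sequence with $\tau\to0$ and $N\tau\to\infty$. At every pixel $\xi$ that is not flat for $x_z$, both $y^k(\xi)$ and $\breve y^{k+1}(\xi)$ then tend to $\alpha n_{x_z}(\xi)$ in $\bar{\mathbb P}$-probability.*

*Proof.* Averaging the primal step gives

$$
\bar{\mathbb E}(z-x^k-\breve p^{k+1})=\mathbb E(x^{N+1}-x^1)/(Nh)\to0 .
$$

Thus $\bar{\mathbb E}\breve p^{k+1}\to z-x_z\in\partial R(x_z)$. As $\Delta$ is affine in $p$, we get $\bar{\mathbb E}\Delta(x_z,\breve p^{k+1})\to0$. Also $\bar{\mathbb E}\Delta(x_z,p^k)\le L\tau+6\alpha\bar{\mathbb E}\|x^k-x_z\|\to0$. Now apply (2.1). ∎

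**Theorem 3.3.** *For a continuous pseudo-affine predictor $P$, the following are equivalent.*

1. *$P$ is consistent.*
2. *$P$ is biased on no scene.*
3. *$P(x,y,d)=y$ whenever $\Delta(x,D^*y)=0$ and $d\in\operatorname{supp}\mu$.*
4. *$P$ preserves total variation in the sense of (3.1).*

*Proof.* The moment bound of Lemma 2.5 gives 1⇒2. The implication 3⇒4 is trivial, and 4⇒1 is Theorem 3.1. Assume 2, and fix $d\in\operatorname{supp}\mu$.

Let first $x\in X_\circ$. The scene $z:=x+\alpha D^*n_x$ has $x_z=x$. Along a sequence, Lemma 3.2 gives $(x^k,y^k,\breve y^{k+1})\to(x,\alpha n_x,\alpha n_x)$ in probability. The event $d_{k+1}=d$ has probability $\mu(d)>0$, so continuity yields

$$
P(x,\alpha n_x,d)=\alpha n_x .\tag{3.3}
$$

Next, the fields $n_v$ with $v\in X_\circ$ affinely span $Y$. To see this, fix a pixel $\zeta$ and a unit vector $a$. Let $v$ vanish at $\zeta$ and its two forward neighbours, and take distinct non-zero values elsewhere. Then $\zeta$ is its only flat pixel. Choose $v'$ with $Dv'(\zeta)=a$. As $t\searrow0$, the difference $n_{v+tv'}-n_{v-tv'}$ tends to the field that equals $2a$ at $\zeta$ and vanishes elsewhere. Such fields span $Y$.

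Finally, let $x$ be arbitrary, with flat set $Z$. For $v\in X_\circ$, apply (3.3) to $x+tv$ and let $t\searrow0$. This shows that $P(x,\cdot,d)$ fixes the field equal to $\alpha n_x$ off $Z$ and to $\alpha n_v$ on $Z$. Being affine, it fixes every $y\in Y_\alpha$ that equals $\alpha n_x$ off $Z$. By (2.1), this is statement 3. ∎

**Remark 3.4.** Taking $x=0$ in statement 3 shows that, on $\operatorname{supp}\mu$, Transport is the only consistent affine predictor that does not depend on $x$. If $\mu$ is not concentrated at zero, Dual Scaling is inconsistent for every choice of $\lambda$. Indeed, by (3.3) it is biased on the non-empty open set of scenes for which $x_z\in X_\circ$ and $S_{-d}n_{x_z}\ne n_{x_z}$ for some $d\in\operatorname{supp}\mu$.

### 3.2 Preservation by rotation

Rotation satisfies (3.1) by [5, Section 3.2]. However, it copies the misalignment between $y$ and $\alpha n_x$ from one pixel to another. At a nearly flat pixel, noise keeps this misalignment large, at almost no cost in the gap. Copied to an edge, it weakens the regularisation there.

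**Theorem 3.5.** *Let $x_z$ have flat set $Z\ne\emptyset$. Suppose that*

1. *$z-x_z=D^*\hat y$, where $\hat y=\alpha n_{x_z}$ off $Z$ and $|\hat y|<\alpha$ on $Z$;*
2. *for each $\zeta\in Z$ there is $d\in\operatorname{supp}\mu$ with $\zeta+d\notin Z$.*

*Then Rotation is biased on $z$.*

*Proof.* Otherwise $\bar{\mathbb E}\|x^k-x_z\|^2\to0$ for some initial iterate and some sequence. We take all limits along it, and write $n^k:=n_{x^k}$.

*Step 1: the dual variable aligns everywhere.* Put $a^k(\xi):=|y^k(\xi)-\alpha n^k(\xi)|$. By the definition of Rotation,

$$
|\breve y^{k+1}(\xi)-\alpha n^k(\xi)|=a^k(\xi-d_{k+1}).\tag{3.4}
$$

For $\xi\notin Z$, Lemma 3.2 shows that $a^k(\xi)$ and the left side of (3.4) tend to zero in mean. For $\zeta\in Z$, use (3.4) at $\xi=\zeta+d\notin Z$. Since $d_{k+1}$ is independent of $a^k$, we get $\mu(d)\bar{\mathbb E}a^k(\zeta)\to0$. Using (3.4) once more,

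$$
\bar{\mathbb E}a^k(\xi)\to0\ \text{ for all }\xi,\qquad\bar{\mathbb E}\|\breve y^{k+1}-\alpha n^k\|\to0.\tag{3.5}
$$

*Step 2: the gradients on $Z$ are of order $h$.* Let $Q$ be the orthogonal projection onto $\{v:Dv=0\text{ on }Z\}^\perp$, and set $u^k:=Qx^k/h$. Then $Du^k=Dx^k/h$ on $Z$, and

$$
u^{k+1}-u^k=Q\bigl(w^{k+1}+x_z-x^k+D^*(\hat y-\breve y^{k+1})\bigr).
$$

The function $\varphi(u):=(M^2+\|u\|^2)^{1/2}$ has gradient bounded by $1$ and Hessian bounded by $1/M$. In the linear term of its Taylor expansion, the noise has mean zero. The contributions of $x_z-x^k$ and of the pixels outside $Z$ vanish in the limit. With (3.5), we obtain

$$
-\frac{\mathbb E\varphi(u^1)}N\le\bar{\mathbb E}[\varphi(u^{k+1})-\varphi(u^k)]
\le\bar{\mathbb E}\frac{\langle Du^k,\mathbf 1_Z(\hat y-\alpha n^k)\rangle}{\varphi(u^k)}+\frac KM+o(1),
$$

where $K$ does not depend on $M$. The left side tends to zero because $Nh\to\infty$.

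The numerator on the right is at most $-\min_Z(\alpha-|\hat y|)\,\|\mathbf 1_ZDu^k\|_{2,1}$. This is at most $-c\|u^k\|$ for some $c>0$, as $\|\mathbf 1_ZD\cdot\|_{2,1}$ is a norm on the range of $Q$. Hence $\limsup\bar{\mathbb P}(\|u^k\|>M)\le\sqrt2K/(cM)$. We fix $M$ so large that eventually the event

$$
E_k:=\{\|u^k\|\le M,\ \|x^k-x_z\|\le1\}
$$

has $\bar{\mathbb P}$-probability at least $1/2$.

*Step 3: noise destroys the alignment.* Fix $\zeta\in Z$ and let $\gamma^k:=Dx^k(\zeta)/h$. The dual step reads

$$
y^{k+1}(\zeta)=t\,(b+2\sigma h\gamma^{k+1}),\qquad b:=\breve y^{k+1}(\zeta)-\sigma h\gamma^k,
$$

for some $t\in(0,1]$. Condition on the first $k$ frames and on $d_{k+1}$, which determines $b$. On $E_k$, the vector $\gamma^{k+1}$ is then Gaussian with a fixed non-degenerate covariance and a uniformly bounded mean. With conditional probability bounded below, it lies in the half-disc $\{|\gamma|\le\alpha,\ \langle b,\gamma\rangle\le0\}$.

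In that case $\langle y^{k+1}(\zeta),n^{k+1}(\zeta)\rangle\le2\sigma h\alpha\le\alpha/4$, so $a^{k+1}(\zeta)\ge3\alpha/4$. Thus $\liminf\bar{\mathbb E}a^{k+1}(\zeta)>0$. Shifting the index changes this average by $O(1/N)$, so (3.5) is contradicted. ∎

**Remark 3.6.** Hypothesis 1 says that $z-x_z$ lies in the relative interior of $\partial R(x_z)$. It holds for almost every $z$. Indeed, for a proper convex $f$ and almost every $v$, any minimiser $x$ of $f-\langle v,\cdot\rangle$ has $v\in\operatorname{ri}\partial f(x)$ [7]. If $\mu$ has full support, Rotation is therefore biased on almost every scene whose reconstruction has both a flat and a non-flat pixel.

For any $\mu$ not concentrated at zero, hypothesis 2 holds when $Z=\{\zeta\}$. The scenes with this flat set that satisfy hypothesis 1 form a non-empty open set, by invariance of domain for the injective map $(x_z,\hat y(\zeta))\mapsto z$.

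## 4 Convolution predictors

We now determine what some inconsistent predictors do instead. Throughout this section,

$$
P(x,y,d)=\nu_d*y
$$

for kernels $\nu_d\ge0$ of total mass at most one. We set

$$
\beta:=\sum_d\mu(d)\nu_d,\qquad Bx:=\beta*x .
$$

The operator $B$ has eigenvalues $\hat\beta(\omega)$, and $\|B\|\le1$. Transport has $B=\mathrm{Id}$, and Zero Dual has $B=0$. Primal Only has $\beta=\mu$, and Dual Scaling with constant $\lambda$ has $\beta=\lambda\mu$.

### 4.1 A conditional gradient form

Convolutions commute with $D^*$, so the primal step reads

$$
x^{k+1}=x^k+h(z-x^k-Bp^k+\varepsilon^{k+1}),\qquad
\varepsilon^{k+1}:=w^{k+1}+Bp^k-\nu_{d_{k+1}}*p^k .\tag{4.1}
$$

Here $\mathbb E_k\varepsilon^{k+1}=0$ and $\mathbb E_k\|\varepsilon^{k+1}\|^2\le s^2+8\alpha^2$. We introduce the running averages $q^k\in C$ by

$$
q^0:=0,\qquad q^{k+1}:=q^k+h(p^k-q^k),
$$

and put

$$
r^k:=x^k-(z-Bq^k),\qquad\delta_k:=\Delta(z-Bq^k,p^k),\qquad g(q):=\Delta(z-Bq,q).
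$$

Thus $q^k$ follows the conditional gradient method for the operator $q\mapsto Bq-z$ on $C$, with oracle error $\delta_k$ and gap function $g$.

**Lemma 4.1.** *For $k\ge1$,*

$$
\mathbb E\|r^k\|^2\le(1-h)^{2k}\|x^0-z\|^2+h(s^2+8\alpha^2),\qquad
\mathbb E\delta_k\le L\tau+6\alpha\,\mathbb E\|r^k\| .
$$

*If $B$ is symmetric, then $\Psi(q):=\frac12\langle Bq,q\rangle-\langle z,q\rangle$ satisfies*

$$
\Psi(q^{k+1})\le\Psi(q^k)-hg(q^k)+h\delta_k+16\alpha^2h^2.\tag{4.2}
$$

*Proof.* By (4.1), $r^{k+1}=(1-h)r^k+h\varepsilon^{k+1}$, which gives the first bound. The second follows from Lemma 2.5 and the Lipschitz continuity of $\Delta$. For (4.2), expand $\Psi$, using $\langle z-Bq^k,p^k-q^k\rangle=g(q^k)-\delta_k$ and $\|p^k-q^k\|^2\le32\alpha^2$. ∎

**Lemma 4.2.** *If $\operatorname{Re}\hat\beta\ge0$, then $\mathbb Eg(q^k)\to0$ as $\tau\to0$ and $k\tau\to\infty$, uniformly over bounded initial iterates.*

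*Proof.* The hypothesis says that $\langle Bv,v\rangle\ge0$ for all $v$. Fix $\eta>0$, choose $T>0$ with $e^{-T}\max_Cg<\eta$, and let $m:=\lceil T/h\rceil$. We claim that there is $\kappa>0$ such that, for arbitrary $q^0,p^0,p^1,\ldots\in C$ in the recursion for $q^j$,

$$
h\le\kappa\ \text{ and }\ h\sum_{j<m}\delta_j\le\kappa\quad\Longrightarrow\quad g(q^m)\le\eta.\tag{4.3}
$$

Otherwise take counterexamples with $\kappa\to0$. Interpolate $q^j$ linearly and $p^j$ by constants, with time step $h$. Along a subsequence, the former converge uniformly on $[0,T]$ to a Lipschitz curve $q$. The latter converge weakly in $L^2$ to some $p$ with values in $C$. Then $\dot q=p-q$ and $g(q(T))\ge\eta$.

Put $x:=z-Bq$. As $\Delta$ is Lipschitz in $x$ and affine in $p$, we have $\int_0^T\Delta(x,p)\,dt=0$. For almost every $t$, the non-negative function $t'\mapsto\Delta(x(t'),p(t))$ therefore vanishes at $t'=t$, which gives $\frac d{dt}R(x)=\langle p,\dot x\rangle$. Consequently,

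$$
\frac d{dt}g(q)=\langle p-q,\dot x\rangle-\langle\dot q,x\rangle=-\langle B\dot q,\dot q\rangle-g(q)\le-g(q).
$$

This contradicts the choice of $T$, and proves (4.3).

Applying (4.3) to the last $m$ steps before $k$ gives $\mathbb P(g(q^k)>\eta)\le\kappa^{-1}h\sum_{j=k-m}^{k-1}\mathbb E\delta_j$. This tends to zero by Lemma 4.1. As $g$ is bounded on $C$, the lemma follows. ∎

### 4.2 The stabilisation criterion

**Theorem 4.3.** *A convolution predictor stabilises almost every scene if and only if*

$$
\operatorname{Re}\hat\beta(\omega)\ge0\quad\text{for all }\omega.\tag{4.4}
$$

*In that case the limit is, for almost every $z$, the unique solution of*

$$
z\in\hat x+B\,\partial R(\hat x).\tag{4.5}
$$

*If $\operatorname{Re}\hat\beta>0$ wherever $\hat\beta\ne0$, these conclusions hold for every scene.*

*Proof. Sufficiency.* Let

$$
\mathcal S(z):=\{q\in C:g(q)=0\}=\{q:q\in\partial R(z-Bq)\}.
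$$

The solution set of (4.5) is $z-B\mathcal S(z)$. By Lemma 4.2 and compactness, $\mathcal S(z)$ is non-empty and $\mathbb E\operatorname{dist}(q^k,\mathcal S(z))^2\to0$. By Lemma 4.1, the predictor stabilises $z$ whenever $B\mathcal S(z)$ is a single point.

For $q_i\in\mathcal S(z_i)$, the monotonicity of $\partial R$ gives

$$
\langle z_1-z_2,q_1-q_2\rangle\ge\langle B(q_1-q_2),q_1-q_2\rangle\ge0 .
$$

So $\mathcal S$ is monotone. An everywhere defined monotone map on a finite-dimensional space is single-valued almost everywhere [16]. This proves the claim for almost every scene.

Taking $z_1=z_2$ shows that the Fourier transform of $q_1-q_2$ vanishes wherever $\operatorname{Re}\hat\beta>0$. Under the stronger hypothesis, $Bq_1=Bq_2$, so the claim holds for every scene.

*Necessity.* Let $\operatorname{Re}\hat\beta(\omega^*)<0$. Since $\hat\beta(0)\ge0$, we may assume, after exchanging the axes if needed, that $\omega_2^*\ne0$. We construct an open set of scenes that are not stabilised.

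The map $F(x):=x+\alpha BD^*n_x$ is smooth on $X_\circ$. Consider the triangle wave $v(\xi):=\operatorname{dist}(\xi_1,m_1\mathbb Z)$. As $m_1$ is even, $Dv=(\pm1,0)$ everywhere. For $\epsilon>0$, therefore, $F'(\epsilon v)=\mathrm{Id}+(\alpha/\epsilon)BD_2^*D_2$. Its eigenvalues are

$$
1+\frac{4\alpha}\epsilon\sin^2(\omega_2/2)\,\hat\beta(\omega).
$$

For small $\epsilon$, none of them vanishes and one has negative real part. Both properties persist on an open neighbourhood $O\subset X_\circ$ of $\epsilon v$. In particular, $F(O)$ is open.

Let $z=F(x^*)$ with $x^*\in O$. Then $x^*$ is a linearly unstable equilibrium of $\dot x=z-F(x)$. Choose a closed ball $O'\subset X_\circ$ centred at $x^*$. By the unstable manifold theorem, there is a solution on $(-\infty,0]$ that stays in the interior of $O'$ and has $x(0)\ne x^*$. Let $x(\cdot)$ be this solution or the constant solution $x^*$.

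Fix $T>0$ and start Algorithm 1 at $x^0=x(-T)$. While $x^j\in O'$, equation (4.1) reads

$$
x^{j+1}=x^j+h(z-F(x^j))+h\varepsilon^{j+1}+hBD^*(\alpha n_{x^j}-y^j).
$$

On $O'$, the map $F$ is Lipschitz and $|Dx|$ is bounded below. By (2.1) and Lemma 2.5, the norms of the last terms, summed over those $j\le T/h$ with $x^j\in O'$, have mean $O(\sqrt\tau)$. By Doob's inequality, so does the largest norm of a partial sum of the terms $h\varepsilon^{j+1}$. The discrete Grönwall inequality, applied up to the exit time from $O'$, shows that with probability tending to one there is no exit, and that $x^{\lfloor T/h\rfloor}\to x(0)$ in probability as $\tau\to0$.

Suppose $z$ were stabilised to some $\hat x$. The initial iterates $x(-T)$ are bounded and $T$ is arbitrary, so $x(0)=\hat x$. This cannot hold for both solutions. ∎

**Remark 4.4.** The Greedy predictor of [5, Section 3.3] can leave $Y_\alpha$, so it is outside our framework. However, it equals Primal Only when all components of $Dx$ are below its tolerance. The ball $O'$ can be chosen within this region. Hence Greedy also fails to stabilise an open set of scenes whenever $\operatorname{Re}\hat\mu$ takes a negative value.

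### 4.3 Positive definite kernels

For symmetric $\beta$, the transform $\hat\beta$ is real. Under (4.4), the limit then solves a TV–Hilbert model in the sense of [1], whose data term is determined by the shake. We write $B^\dagger$ for the pseudo-inverse.

**Theorem 4.5.** *If $\hat\beta\ge0$, then every scene $z$ is stabilised to*

$$
\hat x=\operatorname*{arg\,min}_{x\in z+\operatorname{ran}B}\ \tfrac12\langle B^\dagger(x-z),x-z\rangle+R(x),\tag{4.6}
$$

*and*

$$
\mathbb E\|x^k-\hat x\|^2\le K(e^{-k\tau/2}+\sqrt\tau).
$$

*The constant depends only on $\alpha,s,\theta$ and bounds for $\|z\|$ and $\|x^0\|$. It does not depend on the grid or on $\beta$.*

*Proof.* Let $\hat q$ minimise the convex function $\Psi$ over $C$, and set $\hat x:=z-B\hat q$. Optimality says that $\hat q\in\partial R(\hat x)$. As $B^\dagger(\hat x-z)+\hat q$ is orthogonal to $\operatorname{ran}B$, the point $\hat x$ solves the strictly convex problem (4.6).

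Convexity and $0\le B\le\mathrm{Id}$ give

$$
g(q)\ge\Psi(q)-\Psi(\hat q)\ge\tfrac12\|B(q-\hat q)\|^2\qquad(q\in C).
$$

By Lemma 4.1, the numbers $a_k:=\mathbb E\Psi(q^k)-\Psi(\hat q)$ therefore satisfy

$$
a_{k+1}\le(1-h)a_k+Kh\bigl((1-h)^k+\sqrt\tau\bigr)\qquad(k\ge1).
$$

Hence $a_k\le K(1+kh)(1-h)^{k-1}+K\sqrt\tau$. We conclude from $h\ge2\tau/3$ and $x^k-\hat x=r^k-B(q^k-\hat q)$. ∎

### 4.4 Ghost images

The necessity proof of Theorem 4.3 chooses the scene and the initial iterate. For symmetric kernels, the failure already appears on the blank scene $z=0$, from any initial iterate. We call the elements of

$$
\mathcal G:=\{x\ne0:0\in x+B\,\partial R(x)\}
$$

*ghosts*. The set $\alpha^{-1}\mathcal G$ depends only on $\beta$ and the grid.

**Theorem 4.6.** *Let $\hat\beta$ be real, nowhere zero, and somewhere negative. Then $\mathcal G$ is non-empty and compact. For $z=0$, every noise level $s>0$ and every initial iterate,*

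$$
\frac1N\sum_{k=1}^N\mathbb E\operatorname{dist}(x^k,\mathcal G)^2\to0\qquad\text{as }\tau\to0,\ N\tau\to\infty .
$$

*Proof.* Let $X_0$ be the space of images with mean zero, and $\Pi$ the orthogonal projection onto it. Choose $a>0$ with $R(x)\ge a\|x\|$ on $X_0$, and set $\Phi(x):=-\langle B^{-1}x,x\rangle$. Since $\hat\beta$ is negative at a non-zero frequency, $\Phi$ is positive somewhere on $X_0$.

*Step 1: reduction to escape from zero.* Averaging (4.2) and using Lemma 4.1 gives $\bar{\mathbb E}g(q^k)\to0$ and $\bar{\mathbb E}\|r^k\|^2\to0$. The compact set $-B\mathcal S(0)\subset X_0$ equals $\mathcal G\cup\{0\}$. Hence

$$
\bar{\mathbb E}\operatorname{dist}(x^k,\mathcal G\cup\{0\})^2\to0.\tag{4.7}
$$

A ghost $x=-Bq$, with $q\in\partial R(x)$, satisfies $a\|x\|\le R(x)=\langle q,x\rangle=\Phi(x)$. Thus $\|x\|\ge\rho_0:=a/\|B^{-1}\|$, and $\mathcal G$ is compact. It suffices to find a neighbourhood of zero that contains $x^k$ with vanishing $\bar{\mathbb P}$-probability. This will also show that $\mathcal G\ne\emptyset$.

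*Step 2: a function that increases near zero.* On $X_0$, define

$$
A(x):=\Phi(x)^2+\epsilon^2\|x\|^4,\qquad V(x):=\Phi(x)A(x)^{-1/4},\qquad\epsilon:=\frac a{6\alpha},
$$

with $V(0):=0$. The function $V$ is positively homogeneous of degree one and smooth away from zero. It is therefore Lipschitz, and

$$
|V(x+v)-V(x)-V'(x)v|\le K\|v\|^2/\|x\|\qquad(x\ne0).\tag{4.8}
$$

Here we use Taylor's theorem for $\|v\|\le\|x\|/2$, and the Lipschitz bound otherwise.

Let $x\ne0$ and $p\in C$ satisfy $\langle p,x\rangle\ge a\|x\|/2$, and put $f:=-Bp$. Then $\Phi'(x)f=2\langle p,x\rangle\ge a\|x\|$ and $\|f\|\le3\alpha$. Using $\epsilon|\Phi|\,\|x\|^2\le A/2$, we find

$$
\begin{aligned}
V'(x)f&=A^{-5/4}\Bigl[\bigl(\tfrac12\Phi^2+\epsilon^2\|x\|^4\bigr)\Phi'(x)f-\epsilon^2\Phi\|x\|^2\langle x,f\rangle\Bigr]\\
&\ge\tfrac12(a-3\alpha\epsilon)\,\|x\|A^{-1/4}\ \ge\ 3c_0
\end{aligned}\tag{4.9}
$$

for a constant $c_0>0$.

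*Step 3: drift outside a ball of radius $O(h)$.* We work with $u^k:=\Pi\,\mathbb E_kx^{k+1}=(1-h)\Pi x^k-hBp^k$. By (4.1), $\Pi x^{k+1}=u^k+h\Pi\varepsilon^{k+1}$. Hence

$$
u^{k+1}=u^k+hv^{k+1},\qquad v^{k+1}:=-u^k-Bp^{k+1}+(1-h)\Pi\varepsilon^{k+1}.
$$

With $\bar p^k:=\mathbb E_kp^{k+1}\in C$, we have

$$
\mathbb E_kv^{k+1}=-u^k-B\bar p^k,\qquad\mathbb E_k\|v^{k+1}\|^2\le K(1+\|u^k\|^2).
$$

Since $\Delta(\Pi x,p)=\Delta(x,p)$, Lemma 2.5 also gives

$$
\Delta(u^k,\bar p^k)\le\mathbb E_k\Delta(x^{k+1},p^{k+1})+6\alpha h\,\mathbb E_k\|\varepsilon^{k+1}\|\le Kh .
$$

Suppose $Mh\le\|u^k\|\le\rho\le1$. For large $M$, the last bound implies $\langle\bar p^k,u^k\rangle\ge a\|u^k\|/2$. By (4.8) and (4.9),

$$
\mathbb E_kV(u^{k+1})-V(u^k)\ge h(3c_0-K\rho-K/M),\tag{4.10}
$$

where $K$ does not depend on $M$ or $\rho$. We fix $M$ large and $\rho\le\min\{1,\rho_0/5\}$ small, so that the right side is at least $c_0h$. From now on, constants may depend on $M$ and $\rho$, and $h<\rho/M$.

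*Step 4: drift inside that ball.* Choose $M'>0$ such that $V(u)\le M'h$ whenever $\|u\|\le Mh$. If $\|u^k\|\le Mh$, then $u^{k+1}/h$ differs from $(1-h)\Pi w^{k+1}$ by a deterministically bounded vector. As $1-h\ge2/3$,

$$
\mathbb E_k\bigl(V(u^{k+1})-M'h\bigr)_+\ge h\,\mathbb E\bigl(\tfrac23V(\Pi w^1)-K\bigr)_+=:c_1h .
$$

Here $c_1>0$, because $V$ is unbounded above and $\Pi w^1$ has full support in $X_0$. In the same region, $\mathbb E_kV(u^{k+1})-V(u^k)\ge-K_1h$ by Lipschitz continuity. Define

$$
U(u):=V(u)+\frac{K_1+c_0}{c_1}\bigl(V(u)-M'h\bigr)_+ .
$$

Then

$$
\mathbb E_kU(u^{k+1})-U(u^k)\ge c_0h\qquad\text{whenever }\|u^k\|\le\rho.\tag{4.11}
$$

For $\|u^k\|\le Mh$ this holds by construction. Otherwise it follows from (4.10), since Jensen's inequality shows that the added term has non-negative drift. Moreover, $U(0)=0$, and $U$ is Lipschitz uniformly in $h$.

*Step 5: localisation.* Let $\chi:X_0\to[0,1]$ be Lipschitz, equal to one for $\|u\|\le2\rho$ and to zero for $\|u\|\ge3\rho$. The function $W:=\chi U$ is bounded and Lipschitz, uniformly in $h$.

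If $\|u^k\|\le\rho$, then $W(u^{k+1})=U(u^{k+1})$ unless $h\|v^{k+1}\|\ge\rho$. If $\|u^k\|\ge4\rho$, then $W(u^{k+1})=0$ with the same exception. In both cases the discrepancy is at most $Kh^2\|v^{k+1}\|^2$. In between, the drift of $W$ is at least $-Kh$. With (4.11),

$$
\mathbb E_kW(u^{k+1})-W(u^k)\ge c_0h\,\mathbf 1_{\{\|u^k\|\le\rho\}}-Kh\,\mathbf 1_{\{\rho<\|u^k\|<4\rho\}}-Kh^2(1+\|u^k\|^2).
$$

Averaging over $k$ yields

$$
c_0\,\bar{\mathbb P}(\|u^k\|\le\rho)\le K\,\bar{\mathbb P}(\rho<\|u^k\|<4\rho)+Kh+\frac K{Nh}.
$$

The images $x^k$ and $r^k$ have the same mean, so $\bar{\mathbb E}\|u^k-x^k\|^2\to0$. By (4.7) and $4\rho<\rho_0$, the right side above tends to zero. Hence $\bar{\mathbb P}(\|x^k\|\le\rho/2)\to0$, as required. ∎

## 5 Examples

**Example 5.1 (Zero Dual).** The primal iterates are an exponential moving average of the aligned frames, and do not depend on $\alpha$. For fixed $\tau$, the error $\mathbb E\|x^k-z\|^2$ tends to $s^2\tau/(2+\tau)$. With the values $s=0.5$ and $\tau=0.01$ of [5, Section 4.2], this is a PSNR of $29.05$ dB. The curve reported there levels off slightly below $29$ dB while the camera is at rest.

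**Example 5.2 (Gaussian shake).** Let $\mu$ be a sampled and periodised centred Gaussian. Poisson summation gives $\hat\mu>0$, so Primal Only stabilises every scene. By (4.6), the data term is weighted by $1/\hat\mu(\omega)$, which protects fine detail from the regulariser. Summation by parts in (4.5) gives

$$
\max_\xi|\hat x(\xi)-z(\xi)|\le\alpha\sum_\zeta|D\mu(\zeta)|,
$$

so a wide shake almost switches the regularisation off. The stabilisation experiment of [5] uses Brownian motion, whose grid analogue is thus on the stable side of (4.4).

**Example 5.3 (A camera that never rests).** The mean of $\hat\mu$ over the frequencies is $\mu(0)$, while $\hat\mu(0)=1$. If $\mu(0)=0$, as for steady panning, Primal Only therefore violates (4.4). If instead $\mu(0)>1/2$, then $\operatorname{Re}\hat\mu>0$ and every scene is stabilised.

**Example 5.4 (Uniform shake).** Let $\mu$ be uniform on $\{-1,0,1\}^2$, on a $256\times256$ grid. Then

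$$
\hat\mu(\omega)=\tfrac19(1+2\cos\omega_1)(1+2\cos\omega_2)
$$

never vanishes on the grid, and $\hat\mu(\pi,0)=-1/3$. Theorem 4.6 applies to Primal Only. The stripes $v(\xi)=(-1)^{\xi_1}$ satisfy $D^*n_v=2v$, so $\pm\frac23\alpha v$ are among the ghosts. For $\alpha=0.25$, their contrast is a third of the intensity range $[0,1]$. Increasing $\alpha$ makes every ghost stronger.

### Conclusions

Even with exactly known motion, the dual predictor is part of the reconstruction model. Transport and Strict Greedy solve the intended problem for every law of the shake. Rotation and Dual Scaling do not, once the camera moves. Primal Only solves a shake-dependent problem when the symmetrised law is positive definite, and fails on an open set of scenes otherwise.

Our results concern small step lengths, periodic images, and independent whole-pixel displacements. We have not identified the limits, if any, for Rotation and for image-dependent Dual Scaling, nor which ghosts are selected in Theorem 4.6. Correlated motion and indirect measurements, such as those of positron emission tomography, remain to be treated.

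## References

1. J.-F. Aujol and G. Gilboa, Constrained and SNR-based solutions for TV-Hilbert space image denoising, *J. Math. Imaging Vision* 26 (2006), 217–237.
2. F. Bach, Duality between subgradient and conditional gradient methods, *SIAM J. Optim.* 25 (2015), 115–129.
3. M. Benaïm, J. Hofbauer, and S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.* 44 (2005), 328–348.
4. A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.
5. N. Dizon, J. Jauhiainen, and T. Valkonen, Prediction techniques for dynamic imaging with online primal-dual methods, 2024, arXiv:2405.02497.
6. N. Dizon, J. Jauhiainen, and T. Valkonen, Online optimisation for dynamic electrical impedance tomography, 2024, arXiv:2412.12944.
7. D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.* 139 (2011), 2519–2527.
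8. J. Hofbauer and W. H. Sandholm, Stable games and their dynamics, *J. Econom. Theory* 144 (2009), 1665–1693.
9. M. Hough, Convergence of the Frank-Wolfe algorithm for monotone variational inequalities, 2026, arXiv:2603.12104.
10. J. Jauhiainen, Y. Nabou, and T. Valkonen, Dynamic inverse problems: Online regularisation theory, 2026, arXiv:2605.26022.
11. J. Jauhiainen, Y. Nabou, and T. Valkonen, Dynamic inverse problems: Single-loop online algorithms, 2026, arXiv:2606.10951.
12. D. A. Lorenz and F. Schneppe, Chambolle-Pock's primal-dual method with mismatched adjoint, 2022, arXiv:2201.04928.
13. E. Naldi and F. Schneppe, The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method, 2025, arXiv:2503.24141.
14. R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* 18 (1990), 698–712.
15. T. Valkonen, Predictive online optimisation with applications to optical flow, *J. Math. Imaging Vision* 63 (2021), 329–355.
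16. E. H. Zarantonello, Dense single-valuedness of monotone operators, *Israel J. Math.* 15 (1973), 158–166.
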